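# Can Any Distribution Help? The Hardness of Expected Predictions for Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are missing, a classifier's output can be replaced by its expectation under a feature distribution. For logistic regression, this expectation is known to be NP-hard over naive Bayes distributions and #P-hard over the uniform distribution. These results leave open whether a well-chosen distribution could make the task easy. We show that it is #P-hard under *every* sequence of distributions on $n$ binary features with min-entropy $n^{\Omega(1)}$, with no independence or structural assumption. The reduction uses polynomial advice in general, and randomness in place of advice when the distributions are efficiently described. A polynomial-time algorithm for even one such sequence would imply $\mathsf{P}^{\#\mathsf P}=\mathsf{BPP}$. The entropy requirement cannot be lowered to $n^{o(1)}$ unless #SAT has subexponential circuits. For naive Bayes we give a deterministic reduction that works for every model with polynomially many nondegenerate features.

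## 1 Introduction

A deployed classifier often sees only some of the features it was trained on. Khosravi et al. [2019a] proposed to average its output over the unseen ones, using a model of the feature distribution. Their main theorem says that this *expected prediction* is NP-hard for logistic regression over a naive Bayes distribution. Van den Broeck et al. [2021] strengthened this to #P-hardness over the uniform distribution.

In both results the proof chooses the distribution. In applications, the distribution is learned from data or designed to support inference. Design can help: Khosravi et al. [2019a] construct, for any one logistic regression, naive Bayes models under which its expectations are easy. One may therefore hope for an expressive feature model that supports all logistic regressions, perhaps after expensive compilation.

We rule this out under standard assumptions. Expected prediction is #P-hard under any distribution in which no single example has probability above $2^{-n^\delta}$, for a constant $\delta>0$. The hardness theorem thus passes from particular distributions to all sufficiently diffuse ones.

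The difficulty is that the reduction must return an exact count while the probabilities of individual examples are arbitrary. We show that every such distribution, after conditioning on suitable linear equations, contains a Boolean cube whose probabilities are exponentially close to a low-degree polynomial. We then encode the counting problem so that low-degree polynomials are uncorrelated with its answer.

## 2 Expected Predictions under a Fixed Distribution

This section fixes the computational problem and states the results. Proofs not given in the text are in Appendix A.

Examples are vectors $x\in\{0,1\}^n$, and logarithms are in base 2. A logistic regression is a function $\mathcal F(x)=\operatorname{sigmoid}(w_0+\sum_i w_ix_i)$. The min-entropy of $P$ is $H_\infty(P)=-\log\max_xP(x)$. Formulas use binary AND, binary OR and NOT, and their size is their number of nodes.

**Definition 1.** Let $\mathcal P=(P_n)$, where $P_n$ is a distribution on $\{0,1\}^n$. The problem $\mathrm{EP}(\mathcal P)$ takes integer weights $w_0,\dots,w_n$ in binary and a precision $t$ in unary. It asks for a rational number within $2^{-t}$ of
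$$E_{\mathcal F,P_n}=\mathbb E_{x\sim P_n}[\mathcal F(x)].$$
An *oracle for* a single distribution $P$ answers such queries about $P$.

Here all features are missing. If some are observed, the results apply to the conditional distribution of the others.

**Example 1.** If $P_n$ is uniform on the first $h(n)$ features and constant on the rest, enumeration solves $\mathrm{EP}(\mathcal P)$ in time $2^{h(n)}$ times a polynomial. Some entropy is therefore necessary for hardness.

**Example 2.** Under the uniform distribution, the probability that $x$ solves a subset-sum equation reveals the number of solutions. Now change each probability arbitrarily by up to one percent. The total mass of the solutions no longer determines their number, so the standard reduction already fails.

A circuit $C(x,u)$ *describes* $P$ if $P(x)$ is proportional to the number of $u$ with $C(x,u)=1$. Bayesian and Markov networks with rational tables have polynomial-size descriptions. So do their conditionals given evidence, and the outputs of sampling circuits.

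**Theorem 1.** *Let $\delta>0$, and let $\mathcal P$ be any sequence with $H_\infty(P_n)\ge n^\delta$ for all large $n$.*

*(a) $\mathrm{EP}(\mathcal P)$ is #P-hard under deterministic nonadaptive polynomial-time reductions with polynomial advice.*

*(b) If a circuit describing $P_n$ can be generated in time $\mathrm{poly}(n)$, then $\mathrm{EP}(\mathcal P)$ is #P-hard under randomized polynomial-time Turing reductions without advice.*

*(c) With no assumption on descriptions, $\mathrm{EP}(\mathcal P)$ is NP-hard under randomized polynomial-time Turing reductions without advice.*

*(d) If $\mathrm{EP}(\mathcal P)$ has a bounded-error polynomial-time algorithm, then $\mathsf P^{\#\mathsf P}=\mathsf{BPP}$.*

By Example 1, replacing $n^\delta$ in (a) by any $h(n)=n^{o(1)}$ would give circuits of size $2^{s^{o(1)}}$ for #SAT on formulas of size $s$.

For naive Bayes we can remove the randomness, the advice and the entropy assumption. Call feature $i$ *free* if $0<P(x_i=1\mid c)<1$ for some class $c$ of positive prior.

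**Theorem 2.** *Fix $K$. Let $P$ be any naive Bayes distribution with $K$ classes, rational parameters of total bit length $L$, and $m$ free features.*

*(a) Expected predictions under $P$ can be computed in time $2^m$ times a polynomial in the input length.*

*(b) There are a constant $a_K$ and a deterministic polynomial-time algorithm that, given $P$ and a formula of size $s$ with $a_Ks^6\log L\le m$, counts the satisfying assignments using nonadaptive queries to an oracle for $P$.*

Hence every polynomial-time generated sequence of such models with $n^{\Omega(1)}$ free features is #P-hard under deterministic reductions. This holds even if the parameters are exponentially close to 0 or 1. The uniform distribution is one special case.

## 3 Smooth Cubes as Counting Devices

We first identify a structure that suffices for exact counting. A *form* is an affine function of $x$ with integer coefficients. A *linear event* is the set of common zeros in $\{0,1\}^n$ of a list of forms. The next two propositions use standard arguments.

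**Proposition 1.** *The probability of a linear event can be computed to within $2^{-t}$ with two oracle queries, in time polynomial in $t$ and the length of its description.*

*Proof.* Let the forms be $\ell_1,\ell_2,\dots$, and let the integer $R$ exceed the sum of the absolute values of all their coefficients. On $\{0,1\}^n$, the form $\ell=\sum_jR^{j-1}\ell_j$ vanishes exactly when all $\ell_j$ do. The difference
$$\operatorname{sigmoid}(T(2\ell+1))-\operatorname{sigmoid}(T(2\ell-1))$$
is within $2e^{-T}$ of the indicator of $\ell=0$. Take $T=t+2$ and query at precision $t+2$. ∎

We use the oracle only through Proposition 1. Our hardness results therefore also hold for hard threshold classifiers. For instance, for any sets $X_n\subseteq\{0,1\}^n$ with $|X_n|\ge2^{n^\delta}$, counting the points of $X_n$ in a given halfspace is #P-hard in the sense of Theorem 1(a).

**Proposition 2** (cf. Ehrenfeucht and Karpinski [1990]). *Counting the satisfying assignments of a formula of size at most $s$ reduces to counting the zeros of a polynomial of degree at most 3 in $2s$ variables over $\mathbb F_2$.*

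*Proof.* Introduce a variable for each gate. The $Z$ satisfying assignments then correspond bijectively to the solutions of $e\le s$ quadratic equations $f_i=0$ in $d\le s$ variables. With new variables $u_i$, the polynomial $\sum_iu_if_i$ has $2^{e-1}(2^d+Z)$ zeros. Pad with unused variables. ∎

**Definition 2.** An *$(N,k)$-smooth cube* for $P$ consists of a linear event $A$ and forms $V=(V_1,\dots,V_N)$ such that, for some $\lambda>0$ and some real polynomial $g$ of degree at most $k$:

- **(C1)** $g(v)\ge\frac12$ and $\bigl|P(A,V=v)/\lambda-g(v)\bigr|\le2^{-k}$ for all $v\in\{0,1\}^N$;
- **(C2)** $P(A,V\notin\{0,1\}^N)\le2^{-k}\lambda$.

It has *size at most $b$* if $A$ and $V$ can be written with $b$ bits and $\lambda\ge2^{-b}$.

For formulas of size $s$ we use the parameters
$$k=2s+6,\qquad M=2s(3k+1),\qquad N=M+3M^3=\Theta(s^6).\tag{1}$$

**Lemma 1.** *Given $b$ and an $(N,k)$-smooth cube for $P$ of size at most $b$, the satisfying assignments of any formula of size at most $s$ can be counted deterministically in time $\mathrm{poly}(n,b,s)$, using nonadaptive queries to an oracle for $P$.*

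The algorithm does not need to know $g$. It splits each variable into many shares, so that $g$ cancels from a ratio of two probabilities.

In a naive Bayes model, the pigeonhole principle provides a smooth cube.

**Lemma 2.** *In the setting of Theorem 2, let $h$ be the least integer with $2^h>(2NL+2)^K$. If $m\ge KNh$, an $(N,k)$-smooth cube of size $\mathrm{poly}(L)$ can be found in deterministic polynomial time.*

## 4 Smooth Cubes in Arbitrary Distributions

For general $P$ we proceed in two steps. We first condition on a Euclidean sphere on which two random examples are almost always nearly orthogonal. We then apply a random integer projection.

Throughout this section and its proofs, $N$ exceeds a sufficiently large absolute constant, and
$$N\ge\log n,\qquad H_\infty(P)\ge2N^{16}.\tag{2}$$
In particular $N\le n$. Set
$$\rho=N^{-5},\qquad D=2N^{15},\qquad G=8n/\rho^2,\qquad\gamma=2^{-4N^4}.$$

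**Definition 3.** A *sphere* is specified by a center $\mu\in\{0,1/G,\dots,1\}^n$ and a radius $r$ with $r^2\in\{0,1/G^2,\dots,n\}$. Its point set and *potential* are
$$S=\{x\in\{0,1\}^n:\|x-\mu\|_2=r\},\qquad \Phi(S)=\frac{P(S)}{\max(r,1/4)^D}.$$
Let $S_0$ be the sphere with center $(\frac12,\dots,\frac12)$ and radius $\sqrt n/2$, which contains every example. A sphere is *admissible* if $\Phi(S)\ge\Phi(S_0)$.

Since $x_i^2=x_i$, every sphere is a linear event. We write $P_S$ for $P$ conditioned on $S$.

**Definition 4.** Points $x,x'\in S$ are *aligned* if $|\langle x-\mu,x'-\mu\rangle|>\rho r^2$. A distribution on $S$ is *spread* if two independent samples are aligned with probability at most $2\gamma$.

If much mass is aligned with $x$, moving the center along $x-\mu$ increases the potential. To make this precise, clip each of the two points $\mu\pm\rho(x-\mu)$ to $[0,1]^n$ and round its coordinates down to multiples of $1/G$. The spheres with these two centers are the *neighbors* of $(S,x)$. Call $x$ *improving* if some neighbor has potential greater than $4\Phi(S)$.

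**Lemma 3.** *An admissible sphere has $r\ge\frac12$ and $P(S)\ge n^{-D/2}$. If $x\in S$ is not improving, the points aligned with $x$ have $P_S$-probability at most $\gamma$.*

A sphere of maximum potential has no improving point, so $P_S$ is spread on it. When no advice is available, we use local search.

**Lemma 4.** *Suppose that, given any admissible $S$, we can sample from some distribution $\nu_S$ on $S$ to within total variation distance $1/4$. Then a polynomial-time algorithm with this sampler and an oracle for $P$ finds, with probability at least $0.99$, an admissible $S$ with $\nu_S(\text{improving points})<\frac12$.*

The last lemma turns near-orthogonality into smoothness.

**Lemma 5.** *Given an admissible sphere $S$, a randomized polynomial-time algorithm outputs a linear event $A\subseteq S$ and forms $V_1,\dots,V_N$. There is a number $\lambda\ge2^{-3N^4}$, given by an explicit formula in $N$ and $r$, such that for every distribution $Q$ on $S$:*

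*(i) with probability at least $0.98$, (C2) holds for $Q$, $\lambda$ and all $k\le N$;*

*(ii) if $Q$ is spread, then with probability at least $0.98$, (C1) holds for $Q$, $\lambda$ and all $k\le N$.*

## 5 Related Work

Khosravi et al. [2019a] proved NP-hardness by a reduction from the same-decision probability [Chen et al., 2013]. The closest result to ours is Theorem 5 of Van den Broeck et al. [2021], which gives #P-hardness under the uniform distribution by counting number partitions. Khosravi et al. [2019b] give algorithms and hardness results for pairs of circuits, with the distribution again chosen by the reduction. The steep sigmoid in Proposition 1 comes from this line of work.

As in the earlier reductions for logistic regression, our queries use polynomially many bits for the weights and the precision. High precision is essential, since sampling gives inverse-polynomial additive error whenever $P$ can be sampled.

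The Sauer–Shelah lemma has been used to embed hard problems in arbitrary large set families [Papadimitriou et al., 2008]. Here it would give NP-hardness with advice. It does not control the masses of the embedded points, which is what exact counting requires.

Several of our tools adapt ideas from other areas. Splitting bits into shares to hide them from a bounded number of probes is the basis of private circuits [Ishai et al., 2003]. Recentering on dense caps until the data looks nearly orthogonal is used in data-dependent hashing [Andoni and Razenshteyn, 2015]. Diaconis and Freedman [1984] showed by a second-moment argument that random projections of nearly orthogonal data are approximately Gaussian. Lemma 5 applies such an argument to point probabilities and bounds the error separately in each Fourier degree.

## 6 Conclusion & Future Work

Expected predictions of logistic regression are #P-hard under every distribution on binary features with polynomial min-entropy, and under every naive Bayes model with a fixed number of classes and polynomially many free features. For such distributions, an efficient method must restrict the classifier, as conformant learning does, or accept lower precision.

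We have not optimized the exponents. We leave open whether Shannon entropy can replace min-entropy, and whether Theorem 1(b) holds without a description of the distribution.

## A Proofs

### A.1 Proof of Theorem 1

Given the formula size $s$, take $k$ and $N$ from (1). Put $n=N^{\lceil17/\delta\rceil}$ and $P=P_n$. For large $s$, condition (2) holds and $n=\mathrm{poly}(s)$. Smaller formulas are handled by enumeration. Part (b) uses part (c), so we prove (c) before (b).

**Part (a).** Let $S$ maximize $\Phi$ among the finitely many spheres. It is admissible and has no improving point, so $P_S$ is spread by Lemma 3. By Lemma 5, some output $(A,V)$ is an $(N,k)$-smooth cube for $P_S$. Since $A\subseteq S$, it is also one for $P$, with normalizer
$$\lambda P(S)\ge2^{-3N^4}n^{-D/2}.$$
It has polynomial size and depends only on $\mathcal P$ and $s$. Use it as advice and apply Lemma 1.

**Part (c).** We can sample from $P_S$ one coordinate at a time, because the intersection of $S$ with a fixed prefix is a linear event. Suppose all these masses are estimated to within $\varepsilon$. At a prefix of mass $w>0$, the probability of the next bit is then wrong by $O(\varepsilon/w)$. The exact sampler reaches that prefix with probability $w/P(S)$. The total variation error is thus $O(2^n\varepsilon/P(S))$, and polynomially many bits of precision suffice.

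Apply Lemma 4 with $\nu_S=P_S$, and suppose it succeeds. Let $Q$ be $P_S$ conditioned on the points that are not improving. Then $Q\le2P_S$ pointwise, so $Q$ is spread by Lemma 3. Run the algorithm of Lemma 5, and apply (i) to $P_S$ and (ii) to $Q$, both with degree $N$. With probability at least $0.96$,
$$P_S(A,V=v)\ge\lambda/8\ \text{ for all }v\in\{0,1\}^N,\qquad P_S(A,V\notin\{0,1\}^N)\le2^{-N}\lambda.$$

Write the formula as linear equations in at most $2s\le N$ Boolean variables. For a gate with output $u$, inputs $z,z'$ and a fresh variable $u'$, use $z+z'=2u+u'$ for AND, $z+z'+1=2u+u'$ for OR, and $u=1-z$ for NOT. Require the output of the formula to be 1.

Substitute distinct forms $V_j$ for these variables and intersect with $A$. This linear event has $P$-probability at least $\lambda P(S)/8$ if the formula is satisfiable, and at most $2^{-N}\lambda P(S)$ otherwise. Proposition 1, applied to this event and to $S$, distinguishes the two cases.

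**Part (b).** We use the theorem of Bellare et al. [2000]: given a satisfiable circuit, a randomized polynomial-time algorithm with an NP oracle outputs a uniformly random satisfying assignment, except that it may report failure with an arbitrarily small constant probability.

By (c) and repetition, we can answer all NP queries with total error at most $0.01$. These calls use distributions $P_{n'}$ with larger $n'=\mathrm{poly}(n)$. There is no circularity, because (c) needs no NP oracle.

Let $C$ describe $P$. For admissible $S$, consider the circuit that accepts $(x,u,x',u')$ when $C(x,u)=C(x',u')=1$ and $x,x'$ are aligned points of $S$. It is satisfiable, since $P(S)>0$ and each point is aligned with itself. A uniform satisfying assignment gives a pair with law $P_S\times P_S$ conditioned on alignment. Let $\nu_S$ be the law of its first point, and apply Lemma 4.

Suppose the search succeeds, and let $\pi$ be the probability of alignment under $P_S\times P_S$. By Lemma 3,
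$$\pi/2\le\Pr[x\text{ is not improving and }x,x'\text{ are aligned}]\le\gamma.$$
Thus $P_S$ is spread. Lemma 5 produces a smooth cube with probability at least $0.96$, and we finish as in (a). The total error is below $1/3$.

**Part (d).** Taking medians makes the error probability of the assumed algorithm exponentially small. By (c), $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{PH}=\mathsf{BPP}$ [Zachos, 1988]. By (a), after fixing random bits that work for all formulas of a given size, #P has polynomial-size circuits. This implies $\mathsf P^{\#\mathsf P}=\mathsf{MA}$ [Lund et al., 1992]. Since $\mathsf{MA}\subseteq\mathsf{PH}$, the claim follows. ∎

### A.2 Proof of Theorem 2

Given a class of positive prior, every feature that is not free is constant. The support therefore has at most $K2^m$ points, and enumerating them proves (a).

For (b), take $a_K\ge1$ and the parameters (1). Since $s^6\le m\le L$, we have $N=O(L)$, so $h=O(K\log L)$ in Lemma 2. For a large enough $a_K$, the hypothesis gives $m\ge KNh$. Apply Lemma 2 and then Lemma 1. ∎

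### A.3 Proof of Lemma 1

By Proposition 2, it suffices to find the fraction $\theta$ of zeros of a polynomial $f(y_1,\dots,y_{2s})$ of degree at most 3 over $\mathbb F_2$.

Call the first $M$ coordinates of the cube $z_1,\dots,z_M$. Split them into $2s$ groups of $3k+1$, and let $y_i(z)$ be the parity of group $i$. Assign three further coordinates $a,a',a''$ to each triple $(i,j,l)\in\{1,\dots,M\}^3$, and impose
$$z_i+z_j+z_l+1=4a+2a'+a''.\tag{3}$$
Each $z\in\{0,1\}^M$ extends to exactly one Boolean solution $\operatorname{enc}(z)\in\{0,1\}^N$ of these equations. In it, $a=z_iz_jz_l$.

The polynomial $f(y(z))$ has degree at most 3 in $z$, and triples may repeat indices. So we can compute an affine function $\ell$, the sum of a constant bit and at most $M^3$ coordinates, with
$$f(y(z))\equiv\ell(\operatorname{enc}(z))\pmod2.$$

Let $z$ be uniform. Each monomial of $g$, evaluated at $\operatorname{enc}(z)$, depends on at most $3k$ of the $z_i$. Conditioned on these bits, $y(z)$ is still uniform, because each group has a bit left over. Hence
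$$\mathbb E\bigl[g(\operatorname{enc}(z))\,\mathbf 1\{f(y(z))=0\}\bigr]=\theta\bar g,\qquad\text{where }\ \bar g=\mathbb E[g(\operatorname{enc}(z))]\ge\tfrac12.\tag{4}$$

Let $A_1$ be the event that $A$ holds and $V$ satisfies (3). Let $A_0\subseteq A_1$ further require $\ell(V)$ to be an even integer in $[0,M^3+1]$. Both are disjoint unions of polynomially many linear events.

Put $\varepsilon=2^{-k}$, and estimate both probabilities to within $\varepsilon2^{-b}$ by Proposition 1. Let $e_1$ and $e_0$ be the estimates divided by $\lambda2^M$. By (C1), (C2) and (4),
$$|e_1-\bar g|\le3\varepsilon,\qquad|e_0-\theta\bar g|\le3\varepsilon.$$
Therefore
$$\left|\frac{e_0}{e_1}-\theta\right|\le\frac{6\varepsilon}{1/2-3\varepsilon}\le16\varepsilon=2^{-2s-2}.$$
The ratio is computed without knowing $\lambda$. Since $\theta$ is a multiple of $2^{-2s}$, rounding recovers it. ∎

### A.4 Proof of Lemma 2

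Some class $c^*$ of positive prior has at least $Nh$ features with conditional probability in $(0,1)$. Form $N$ disjoint blocks of $h$ such features.

For a pattern $u$ on a block, $P(u\mid c)$ is either zero or in $[2^{-L},1]$. Partition $[2^{-L},1]$ into at most $2NL+1$ intervals whose endpoints have ratio at most $1+1/(2N)$, and give zero its own cell. Since $2^h>(2NL+2)^K$, block $j$ has two distinct patterns $u_j^0,u_j^1$ whose probabilities share a cell for every class. For fixed $K$, enumeration finds them in polynomial time.

Pick a coordinate $i$ where the patterns differ. Let $V_j$ be $x_i$ or $1-x_i$, chosen so that $V_j(u_j^0)=0$. Let $A$ require block $j$ to equal $u_j^0+V_j(x)(u_j^1-u_j^0)$ for each $j$. This is a linear event. The forms $V_j$ are always Boolean, so (C2) holds.

With $\chi_j=2v_j-1$, conditional independence gives
$$P(A,V=v)=\sum_cP(c)\prod_jP(u_j^{v_j}\mid c)=\sum_c\lambda_c\prod_j(1+\beta_{cj}\chi_j),$$
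where $\lambda_c\ge0$ and $|\beta_{cj}|\le1/(4N)$. Put $\lambda=\sum_c\lambda_c$, so that $\lambda\ge\lambda_{c^*}\ge2^{-L}$.

After division by $\lambda$, the constant term is 1. The part of degree $i$ in $\chi$ has absolute value at most $\binom Ni(4N)^{-i}\le4^{-i}$. The truncation $g$ at degree $k$ is therefore at least $2/3$, and its error is at most $4^{-k}/3$. This proves (C1). ∎

### A.5 Proof of Lemma 3

By (2),
$$D\log(2\sqrt n)\le2N^{15}(1+N/2)<H_\infty(P).\tag{5}$$
A sphere with $r<\frac12$ contains at most one example. Its potential is at most $2^{-H_\infty(P)}4^D$, which by (5) is less than $(\sqrt n/2)^{-D}=\Phi(S_0)$. So an admissible sphere has $r\ge\frac12$, and $P(S)=\Phi(S)r^D\ge n^{-D/2}$.

Let $x'$ be aligned with $x$. For one choice of sign,
$$\|x'-(\mu\pm\rho(x-\mu))\|_2^2\le r^2-2\rho^2r^2+\rho^2r^2\le r^2(1-\rho^2/2)^2.$$
Clipping the center does not increase its distance to $x'$. Rounding adds at most $\sqrt n/G\le\rho^2r/4$. Thus $x'$ lies on a neighbor of radius at most $r(1-\rho^2/4)$, and this bound exceeds $1/4$.

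If $x$ is not improving, each such neighbor has probability at most $4P(S)(1-\rho^2/4)^D$. There are at most $2(nG^2+1)$ neighbors. Using $n\le2^N$, the points aligned with $x$ have $P_S$-probability at most
$$8(nG^2+1)e^{-\rho^2D/4}\le2^{O(N)}e^{-N^5/2}\le\gamma.\qquad∎$$

### A.6 Proof of Lemma 4

Start at $S_0$. At the current sphere $S$, draw $T$ points and discard any outside $S$. By Proposition 1, estimate the potentials of $S$ and of all the resulting neighbors to within $\Phi(S_0)/10$. Move to a neighbor whose estimate is at least three times that of $S$. If there is none, output $S$.

Each move at least doubles the true potential, so the sphere stays admissible. Potentials are at most $4^D$, so by (5) there are at most $n$ moves.

Drawing an improving point always causes a move. If improving points have $\nu_S$-probability at least $\frac12$, each draw is improving with probability at least $\frac14$. The probability of ever stopping at such a sphere is at most $(n+1)(3/4)^T$. This is below $0.01$ for a suitable $T=O(\log n)$. ∎

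### A.7 Proof of Lemma 5

All implied constants are absolute. Let $\varphi$ be the standard normal density, and let $\varphi_\tau$ be the bivariate normal density with unit variances and correlation $\tau$.

**A random form.** Put $\kappa=2^{N^3}$ and $\sigma=\kappa\sqrt{r^2+\rho^2}$, so that $\kappa/2\le\sigma\le\kappa\sqrt{n+1}$. For independent standard normals $\xi_0,\dots,\xi_n$, let
$$\Gamma_i=\kappa\xi_i\quad(i\ge1),\qquad\Gamma_0=\kappa\Bigl(\rho\xi_0-\sum_{i\ge1}\mu_i\xi_i\Bigr),$$
$$Y(x)=\Gamma_0+\sum_{i\ge1}\Gamma_ix_i,\qquad U(x)=\lfloor\Gamma_0\rfloor+\sum_{i\ge1}\lfloor\Gamma_i\rfloor x_i.$$
For $x\in S$, the variable $Y(x)$ is centered normal with variance $\sigma^2$. If $x,x'\in S$ are not aligned, then $Y(x)$ and $Y(x')$ have correlation
$$\tau=\frac{\langle x-\mu,x'-\mu\rangle+\rho^2}{r^2+\rho^2},\qquad|\tau|\le2\rho.$$

Put $\eta=n^2/(\rho^2\kappa)\le2^{-N^3/2}$. We claim that for all integers $u,u'$, all $x\in S$, and all $x'\in S$ not aligned with $x$,
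$$\sigma\Pr[U(x)=u]=\varphi(u/\sigma)+O(\eta),\tag{6}$$
$$\sigma^2\Pr[U(x)=u,\ U(x')=u']=\varphi_\tau(u/\sigma,u'/\sigma)+O(\eta).\tag{7}$$

For (7), note that $x\ne x'$. By symmetry, assume $x_i=0$ and $x'_i=1$ for some $i$. Condition on all $\Gamma_j$ with $j\notin\{0,i\}$. The density of $(\Gamma_0,\Gamma_i)$ at $(a,a')$ is then
$$\frac1{\rho\kappa^2}\,\varphi\Bigl(\frac{a'}\kappa\Bigr)\,\varphi\Bigl(\frac{a+\mu_ia'+c}{\rho\kappa}\Bigr)$$
for a number $c$ fixed by the conditioning. Its gradient has norm $O(\rho^{-2}\kappa^{-3})$.

The equations $U(x)=u$ and $U(x')=u'$ say exactly that $(\Gamma_0,\Gamma_i)$ lies in a certain unit square. The equations $Y(x)=u$ and $Y(x')=u'$ determine a point within distance $O(n)$ of that square. The map $(\Gamma_0,\Gamma_i)\mapsto(Y(x),Y(x'))$ has determinant 1. So the conditional probability of the square is within $O(n\rho^{-2}\kappa^{-3})$ of the conditional density of $(Y(x),Y(x'))$ at $(u,u')$. Averaging and multiplying by $\sigma^2$ gives (7).

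For (6), use the same argument with $\Gamma_0$ alone. Its conditional density has derivative $O(\rho^{-2}\kappa^{-2})$.

Finally, $0\le Y(x)-U(x)<n+1$ gives, for $|u|\ge n+1$,
$$\sigma\Pr[U(x)=u]\le(n+1)\,\varphi\Bigl(\frac{|u|-n-1}\sigma\Bigr).\tag{8}$$

**The cube.** Draw $2N$ independent copies $U_1,V_1,\dots,U_N,V_N$ of $U$. Put
$$B=\lfloor N\sigma\rfloor,\qquad A=\{x\in S:U_j(x)=B(2V_j(x)-1)\text{ for all }j\},$$
$$p=\varphi(N)\varphi(0)/\sigma^2\ge2^{-3N^3},\qquad\lambda=p^N.$$
The integer coefficients can be sampled in polynomial time to within total variation distance $0.01$. Indeed, it suffices to generate the normals to polynomially many bits, since each $\Gamma_i$ has density at most 1 and is unlikely to be very close to an integer. It remains to prove that, for exact normals, (i) and (ii) hold with probability $1-o(1)$ as $N\to\infty$.

For an integer $v$, let $\mathcal E(x,v)$ be the event that $V_1(x)=v$ and $U_1(x)=B(2v-1)$. The densities in (6) and (7) have bounded gradients. Also $|B/\sigma-N|\le1/\sigma=O(\eta)$, and $\varphi(N)$ and $\varphi_\tau(\pm N,\pm N)$ are at least $e^{-O(N^2)}$. Hence, for bits $v,v'$, all $x\in S$, and all $x'$ not aligned with $x$,
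$$\Pr[\mathcal E(x,v)]=p\,(1+O(2^{-N^2})),\tag{9}$$
$$\Pr[\mathcal E(x,v)\cap\mathcal E(x',v')]=p^2(\alpha+\beta\chi\chi')(1+O(2^{-N^2})).\tag{10}$$
Here $\chi=2v-1$ and $\chi'=2v'-1$. The numbers $\alpha,\beta$ depend only on $\tau$ and $N$, and are defined by
$$\alpha+\beta\chi\chi'=\frac{\varphi_\tau(N\chi,N\chi')\,\varphi_\tau(0,0)}{\varphi(N)^2\varphi(0)^2}=\frac1{1-\tau^2}\exp\Bigl(\frac{N^2(\tau\chi\chi'-\tau^2)}{1-\tau^2}\Bigr).$$
Since $|\tau|\le2N^{-5}$, both $|\alpha-1|$ and $|\beta|$ are at most a common bound $\zeta=O(N^{-3})$.

**Part (i).** If $v\notin\{0,1\}$, then $j=|2v-1|\ge3$ and $(jB-n-1)/\sigma\ge2jN/3$. Apply (6) to $V_1$ and (8) to $U_1$. This gives
$$\sum_{v\notin\{0,1\}}\Pr[\mathcal E(x,v)]\le\frac{2(n+1)}{\sigma^2}\sum_{j\ge3}\varphi(2jN/3)=\frac{O(ne^{-2N^2})}{\sigma^2}\le2^{-N^2}p.$$
By (9), the sum over all integers $v$ is at most $3p$. By independence and a union bound over coordinates,
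$$\mathbb E\,Q(A,V\notin\{0,1\}^N)\le N3^N2^{-N^2}\lambda.$$
By Markov's inequality, this mass is at most $2^{-N}\lambda$ with probability $1-o(1)$.

**Part (ii).** Define a random function on $\{0,1\}^N$, with its Fourier expansion, by
$$q(v)=\frac{Q(A,V=v)}\lambda=\sum_{I\subseteq\{1,\dots,N\}}\hat q(I)\prod_{j\in I}\chi_j,\qquad \chi_j=2v_j-1.$$
Put $\varepsilon=N2^{-N^2}$. By (9), $\mathbb E\,q(v)=1+O(\varepsilon)$ for every $v$.

Expand $\mathbb E[q(v)q(v')]$ as an average over independent $x,x'\sim Q$. For an aligned pair, discard the conditions on $x'$. By (9), the remaining probability is at most $2\lambda$. As $Q$ is spread, aligned pairs contribute at most $4\gamma/\lambda\le4\cdot2^{-N^4}$ in total. For the other pairs, use (10) in each of the $N$ independent coordinates. Since $(1+2\zeta)^N\le2$, we obtain
$$\mathbb E[q(v)q(v')]=\mathbb E_{x,x'}\Bigl[\mathbf 1\{\text{not aligned}\}\prod_{j=1}^N(\alpha+\beta\chi_j\chi'_j)\Bigr]+O(\varepsilon).$$
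Multiply by $\prod_{j\in I}\chi_j\chi_j'$ and average over uniform $v,v'$. This yields
$$\mathbb E\,\hat q(I)^2=\mathbb E_{x,x'}\bigl[\mathbf 1\{\text{not aligned}\}\,\alpha^{N-|I|}\beta^{|I|}\bigr]+O(\varepsilon)\le(1+\zeta)^N\zeta^{|I|}+O(\varepsilon).\tag{11}$$

In particular, $\hat q(\varnothing)$ has mean $1+o(1)$ and variance $o(1)$. For the other coefficients, put $W=\sum_{I\ne\varnothing}2^{|I|}|\hat q(I)|$. By (11) and Cauchy–Schwarz,
$$\mathbb E\,W\le2\bigl((1+2\sqrt\zeta)^N-1\bigr)+O(3^N\sqrt\varepsilon)=O(N^{-1/2}).$$
So with probability $1-o(1)$, we have both $\hat q(\varnothing)\ge\frac34$ and $W\le\frac14$.

On this event, fix any $k\le N$ and let $g$ be the truncation of $q$ at degree $k$. Everywhere on $\{0,1\}^N$, we have $g\ge\frac34-W\ge\frac12$ and $|q-g|\le2^{-k}W\le2^{-k}$. This is (C1). ∎
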